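\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\bOt}[1]{\widetilde{\mathcal O}\bigl(#1\bigr)}

\begin{document}
\title{Elementary quantum algorithms for zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of van Apeldoorn and Gily\'en that a quantum computer can find an $\eps$-approximate Nash equilibrium of an $n\times m$ zero-sum game in time $\bOt{\sqrt{n+m}/\eps^3}$, and in time $\bOt{\sqrt{s}/\eps^{3.5}}$ if the payoff matrix is $s$-sparse.
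The only quantum tools are amplitude amplification and amplitude estimation.
Our Gibbs sampler runs its quantum search with weights that may be off by a factor of two, and cancels the error afterwards with a classical coin flip.
It needs no block-encodings, singular value transformation, polynomial approximation or maximum finding, and one sampler covers both dense and sparse games.
\end{abstract}

\section{Introduction}
A matrix $A\in[-1,1]^{n\times m}$ defines a \emph{zero-sum game}: Alice picks a row $i$, Bob picks a column $j$, and Bob pays Alice $A_{ij}$.
Randomized strategies are probability vectors $x\in\R^n$ and $y\in\R^m$. We call such a pair \emph{$\eps$-optimal} if
\begin{equation}\label{eq:gap}
 \max_{i}\,(Ay)_i-\min_{j}\,(A^Tx)_j\le\eps .
\end{equation}
The value of the game lies between this minimum and this maximum, so each player then secures the value up to $\eps$.

Grigoriadis and Khachiyan~\cite{GK} found such a pair classically in time $\bOt{(n+m)/\eps^2}$, by letting both players sample their moves from Gibbs distributions.
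Li, Chakrabarti and Wu~\cite{LCW} gave a quantum version running in time $\bOt{\sqrt{n+m}/\eps^4}$.
At the same time van Apeldoorn and Gily\'en~\cite{AG} obtained $\bOt{\sqrt{n+m}/\eps^3}$, and $\bOt{\sqrt s/\eps^{3.5}}$ when every row and column has at most $s$ non-zero entries.
Their dense sampler block-encodes the exponents, finds the largest one by generalized maximum finding, and applies a bounded polynomial approximation of the exponential by quantum singular value transformation (QSVT)~\cite{GSLW}.
Their sparse sampler needs two more polynomials, for a threshold and an inverse square root, and merges two partial samplers.

Later Gibbs samplers for this problem add to these tools.
Bouland, Getachew, Jin, Sidford and Tian~\cite{BGJST} improve the dense bound to $\bOt{\sqrt{n+m}/\eps^{2.5}+1/\eps^3}$ by combining QSVT with a dynamic data structure.
Gao, Ji, Li and Wang~\cite{GJLW} reach the exponent $2.5$ for matrices of operator norm at most one, using QSVT, consistent amplitude estimation and $k$-maximum finding.
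By a different route, Sannia, Jasser, Lloyd and Menta~\cite{SJLM} obtain the incomparable query bound $\bOt{(n+m)/\eps^{4/3}}$.

We prove both results of~\cite{AG} on games from amplitude amplification and estimation~\cite{BHMT} alone, two tools that the original proof also uses.
Section~\ref{sec:classical} analyzes the classical algorithm, Section~\ref{sec:dense} proves the dense bound (Theorem~\ref{thm:dense}), and Section~\ref{sec:sparse} proves the sparse bound (Theorem~\ref{thm:sparse}).
The number of iterations, the cost of each iteration and the success probability are those stated in~\cite{AG}.
We do not recover the better exponent of~\cite{BGJST}, and we do not revisit the separate reduction from linear programs to games in~\cite{AG}.

The simplification comes from making the sample accurate \emph{after} the quantum search rather than inside it. The ingredients have the following sources.
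Gibbs sampling by amplifying estimated weights goes back to Poulin and Wocjan~\cite{PW}.
A cheap approximate test followed by an accurate one is known in Monte Carlo methods as delayed acceptance~\cite{CF}.
The Poisson coin in Lemma~\ref{lem:coin} is standard in exact simulation~\cite{BPR}, and was used for exponential weights in~\cite{DHKN}.
The closest statement to Lemma~\ref{lem:gibbs} is~\cite[Proposition~2]{BGJST}, which is proved by QSVT. That paper also carries an approximate normalization from one iteration to the next.
Finding the heavy columns of a sparse matrix through random rows is an idea of~\cite{AG}. We fix those rows in advance, which removes the need for a second sampler.

\paragraph{Notation.}
We assume $\eps,\delta\in(0,1)$ and $nm\ge2$, where $\delta$ is the allowed failure probability.
The standard basis vectors are $e_i$, and $\e$ is Euler's number.
The \emph{Gibbs distribution} of a vector $u$ is given by $G(u)_j:=\e^{u_j}/\sum_{\ell}\e^{u_\ell}$.
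Closeness of distributions refers to total variation distance.
The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $nm/(\eps\delta)$.
Subroutines are run with error parameter $\xi:=(\eps\delta/(nm))^{c}$ for a large enough absolute constant $c$, so that $\log(1/\xi)=\bOt1$.

\paragraph{Computational model.}
The model is that of~\cite{AG}.
An oracle returns $A_{ij}$ given $(i,j)$. A \emph{sparse oracle} can in addition locate the $h$-th non-zero entry of a given row or column, if there is one. Oracles and their inverses can be applied in superposition.
\emph{Cost} counts queries, two-qubit gates, classical steps, and accesses to a classical-write, quantum-read memory (QCRAM), of which we use $\bOt{1/\eps^2}$ bits.
Real numbers are kept in floating point with $\bOt1$ bits, and as usual we suppress the negligible rounding errors.

\section{Classical algorithm}\label{sec:classical}
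We use the algorithm of~\cite{GK} in the fixed-accuracy form given in~\cite{AG}, with
\[
 \eta:=\frac\eps4,\qquad T:=\Bigl\lceil\frac{16}{\eps^2}\ln\frac{nm}{\delta}\Bigr\rceil .
\]
The potential argument below is also taken from these papers.

\begin{algorithm}[H]
\caption{Randomized fictitious play}\label{alg:main}
\begin{algorithmic}
\State $x\gets0\in\R^n$, $y\gets0\in\R^m$
\For{$t=1,\dots,T$}
 \State draw $i_t\sim G(Ay)$ and $j_t\sim G(-A^Tx)$ independently
 \State $x\gets x+\eta e_{i_t}$, $y\gets y+\eta e_{j_t}$
\EndFor
\State \Return $x/(\eta T)$ and $y/(\eta T)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:classical}
The output of Algorithm~\ref{alg:main} is $\eps$-optimal with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
The potential $\Phi:=\sum_{i,j}\e^{(Ay)_i-(A^Tx)_j}$ starts at $nm$.
Given the current $x$ and $y$, one iteration multiplies it in expectation by $\E[\e^{\eta D}]$, where $D:=A_{ij'}-A_{i'j}$, and $i,i'\sim G(Ay)$ and $j,j'\sim G(-A^Tx)$ are independent.
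Exchanging $(i,j)$ with $(i',j')$ shows that $D$ is symmetric. Since $|D|\le2$, we get $\E[\e^{\eta D}]=\E[\cosh\eta D]\le\e^{2\eta^2}$.
If the output violates~\eqref{eq:gap}, then the final potential exceeds $\e^{\eps\eta T}$. By Markov's inequality this has probability at most
\[
 nm\,\e^{(2\eta^2-\eps\eta)T}=nm\,\e^{-\eps^2T/8}\le\frac{\delta^2}{nm}\le\frac\delta2.\qedhere
\]
\end{proof}

\section{Quantum implementation}\label{sec:quantum}
It remains to draw the samples. We describe Bob's side; for Alice, replace $A$ by $-A^T$.
The moves played so far are kept as plain lists in QCRAM, and the non-zero entries of $x$ and $y$ in a classical dictionary.
Suppose that $t\ge1$ iterations are complete, and put
\[
 u:=-A^Tx,\qquad Z:=\sum_j\e^{u_j},\qquad\beta:=1+\eta t .
\]
Bob needs a sample from $G(u)$. Each exponent is an average of numbers in $[-\beta,\beta]$:
\begin{equation}\label{eq:mean}
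 u_j=\E_\tau\bigl[-\eta t\,A_{i_\tau j}\bigr],\qquad\tau\text{ uniform in }[t].
\end{equation}

Here is the plan. Amplitude estimation gives, at cost $\bOt\beta$, a random number $w$ within a factor of two of $\e^{u_j}$.
Amplitude amplification selects the pair $(j,w)$ with weight $w$.
The resulting $j$ has the wrong distribution, but we have also measured the weight that selected it.
Keeping $j$ with probability proportional to $\e^{u_j}/w$ cancels that weight, whatever the distribution of the estimate was.
This last test is classical and passes with constant probability, so its cost is added to the cost of the search instead of multiplying it.

\subsection{Technical lemmas}
The following is the only result on quantum algorithms that we use.

\begin{theorem}[Amplitude estimation and amplification~\cite{BHMT}]\label{thm:bhmt}
Suppose a quantum algorithm of cost $C$ outputs $\omega$ with probability $\mu(\omega)$, together with a number $Y(\omega)\in[0,1]$. Let $a:=\E[Y]$ and $M\ge1$. At cost $\bOt{MC}$ we can
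\begin{enumerate}
\item[(a)] compute $\tilde a$ such that $|\tilde a-a|\le\sqrt a/M+1/M^2$, except with probability $\xi$;
\item[(b)] if $a\ge1/M^2$, sample from a distribution $\xi$-close to $\omega\mapsto\mu(\omega)Y(\omega)/a$.
\end{enumerate}
\end{theorem}
To match the formulation in~\cite{BHMT}, defer all measurements and add a flag qubit that is $1$ with probability $Y(\omega)$.
Part~(a) is then Theorem~12 there, with a median of $\bigO{\log(1/\xi)}$ runs.
Part~(b) is Theorem~3 there, cut off after $\bigO M$ steps and tried $\bigO{\log(1/\xi)}$ times. Amplification only rescales the flagged part of the state, so a successful run has the stated distribution.

Call a number $w$ \emph{valid for $j$} if $\e^{u_j}\le w\le2\e^{u_j}$.

\begin{lemma}[Rough weights]\label{lem:rough}
There is a quantum algorithm of cost $\bOt\beta$ that on input $j$ returns a positive number which is valid for $j$, except with probability $\xi$.
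\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:bhmt}(a) with $M=12\beta$ to $Y=(1-A_{i_\tau j})/2$, for uniform $\tau\in[t]$.
By~\eqref{eq:mean}, $\tilde u:=\eta t(2\tilde a-1)$ satisfies $|\tilde u-u_j|\le4\eta t/M\le1/3$.
Return $\e^{\tilde u+1/3}$, and note that $\e^{2/3}<2$.
\end{proof}

Let $d:=n$ in the dense case and $d:=s$ in the sparse case, so that reading a column costs $\bOt d$.

\begin{lemma}[Correcting coin]\label{lem:coin}
Given $j$ and a valid $w$, a classical algorithm of cost $\bOt{\beta\sqrt d}$ accepts with probability $\e^{u_j-1}/w$, up to an additive error $\bigO{\beta\xi}$.
\end{lemma}
\begin{proof}
We achieve cost $\bOt{\min\{d,\beta^2\}}$, which suffices. If $d\le\beta^2$, read column $j$ and compute $u_j$.\footnote{For the total running times this method alone is enough: $x$ has at most $T$ non-zero entries, so $u_j$ can always be computed at cost $\bOt{\min\{d,T\}}\le\bOt{\sqrt d/\eps}$. The rest of the proof serves only to match the bounds of~\cite{AG} on each individual iteration.}

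Otherwise let $\hat u$ be the mean of $\lceil2\beta^2\ln(2/\xi)\rceil$ independent samples of the variable in~\eqref{eq:mean}, and put $p:=(1+\ln w-\hat u)/3$.
By Hoeffding's inequality $|\hat u-u_j|\le1$, and hence $p\in[0,1]$, except with probability $\xi$. Always $|p|=\bigO\beta$.
So a coin whose bias is $p$, clipped to $[0,1]$, shows heads with overall probability $q=(1+\ln w-u_j)/3\pm\bigO{\beta\xi}$.
Draw $N$ from the Poisson distribution of mean $3$, toss $N$ such coins, each with a fresh $\hat u$, and accept if none shows heads. This happens with probability
\[
 \E\bigl[(1-q)^N\bigr]=\e^{-3q}=\e^{u_j-1}/w\pm\bigO{\beta\xi}.
\]
Capping $N$ at $\bigO{\log(1/\xi)}$ changes this by at most $\xi$ and gives the cost bound.
\end{proof}

\subsection{Dense matrices}\label{sec:dense}
For dense matrices the search starts from a uniformly random column. We allow other starting distributions, so that the sparse case can use the same lemma.

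\begin{definition}
A \emph{$K$-proposal} is a classical randomized procedure of cost $\bOt\beta$ that outputs $(j,\pi_j)$ with probability $\pi_j$, and $\bot$ with the remaining probability, where $G(u)_j\le K\pi_j$ for all $j\in[m]$.
\end{definition}

\begin{lemma}[Gibbs sampling from rough weights]\label{lem:gibbs}
Given a $K$-proposal and a number $z\in[Z,8Z]$, at cost $\bOt{\beta(\sqrt K+\sqrt d)}$ we can compute a number $z'\in[\frac32Z,5Z]$ and sample from $G(u)$. The failure probability and the sampling error are $\bOt{(K+\beta)\xi}$.
\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:bhmt}, with $M=50\sqrt K$, to the following algorithm of cost $\bOt\beta$. Draw $j$ from the proposal, compute $w$ by Lemma~\ref{lem:rough}, and output $(j,w)$ together with
\[
 Y:=\min\Bigl\{1,\frac{w}{2Kz\pi_j}\Bigr\}.
\]
On $\bot$ set $Y:=0$. Suppose first that $w$ is always valid and that the other subroutines make no errors.
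Then $w\le2ZG(u)_j\le2Kz\pi_j$, so the minimum is always its second term, and $a=\E[Y]$ satisfies
\begin{equation}\label{eq:mass}
 2Kza=\sum_j\E[w\mid j]\in[Z,2Z].
\end{equation}
In particular $a\ge1/(16K)$, that is, $1/M\le0.08\sqrt a$.
Part~(a) therefore gives $|\tilde a-a|\le a/10$, and we return $z':=4Kz\tilde a\in[1.8Z,4.4Z]$.

To sample, draw $(j,w)$ by part~(b) and toss the coin of Lemma~\ref{lem:coin}. The probability that $j$ is drawn and accepted is
\[
 \sum_w\frac{\Pr[w\mid j]\;w}{2Kza}\cdot\frac{\e^{u_j-1}}{w}=\frac{\e^{u_j-1}}{2Kza}.
\]
This is proportional to $G(u)_j$, and by~\eqref{eq:mass} its sum over $j$ is at least $1/(2\e)$.
We make $\bigO{\log(1/\xi)}$ attempts and return the first accepted index. There is one except with probability $\xi$.

Finally we account for the errors. We may assume that $K\xi$ is below a small constant, since otherwise there is nothing to prove.
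The true distribution of $(j,w)$ is $\xi$-close to the one in which, for each $j$, the estimate is conditioned on being valid.
The guarantees of Theorem~\ref{thm:bhmt} depend only on this distribution.
As $Y\in[0,1]$, the change moves $a$ by at most $\xi\le16K\xi a$, which the slack in the constants absorbs, and it moves the distribution in~(b) by $\bigO{\xi/a}=\bigO{K\xi}$.
Each of the $\bOt1$ calls made above to Theorem~\ref{thm:bhmt} and Lemma~\ref{lem:coin} adds an error of $\bigO{\beta\xi}$.
\end{proof}

\begin{theorem}\label{thm:dense}
Given quantum query access to $A\in[-1,1]^{n\times m}$, a quantum computer with QCRAM can run the $T=\lceil16\ln(nm/\delta)/\eps^2\rceil$ iterations of Algorithm~\ref{alg:main} so that the output is $\eps$-optimal with probability at least $1-\delta$.
Iteration $t$ takes $\bOt{(1+t\eps)\sqrt{n+m}}$ time and queries, and the whole run takes $\bOt{\sqrt{n+m}/\eps^3}$.
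\end{theorem}
\begin{proof}
In the first iteration $u=0$ and $Z=m$, so we sample uniformly and set $z':=2m$.
In every later iteration we apply Lemma~\ref{lem:gibbs} to the uniform distribution, which is an $m$-proposal, and take for $z$ the previous $z'$.
This is allowed because one move changes each $u_j$ by at most $\eta<\ln\frac32$, so that
\[
 \bigl[\tfrac32Z_{\rm old},\,5Z_{\rm old}\bigr]\subseteq\bigl[Z_{\rm new},\,8Z_{\rm new}\bigr].
\]
Alice does the same. An iteration costs $\bOt{\beta(\sqrt m+\sqrt n)}$ with $\beta\le1+t\eps$, and summing over $t\le T$ gives the total.
The errors of all calls add up to $\bOt{T(n+m+T)\xi}\le\delta/2$, by the choice of $\xi$.
Hence the sequence of moves is $\delta/2$-close to that of the exact algorithm, and Lemma~\ref{lem:classical} finishes the proof.
\end{proof}

\subsection{Sparse matrices}\label{sec:sparse}
Only the proposal changes, and its construction is classical. The supports of a few random past moves contain every column with $|u_j|>1$, and on the other columns $G(u)$ is nearly flat.

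\begin{lemma}[A proposal from random rows]\label{lem:sparse}
Suppose we have a sparse oracle for $A$, whose rows have at most $s$ non-zero entries. Let $k:=\lceil\beta\ln(m/\xi)\rceil$. At cost $\bOt\beta$ we can set up a procedure which, except with probability $\xi$, is a $(2ks+16)$-proposal.
\end{lemma}
\begin{proof}
Draw $r_1,\dots,r_k$ independently and uniformly from the list $i_1,\dots,i_t$, and store them. Let $c_j$ be the number of $\ell\in[k]$ with $A_{r_\ell j}\ne0$.
With probability $\frac12$ the procedure picks a uniform column. Otherwise it picks uniform $\ell\in[k]$ and $h\in[s]$ and takes the column of the $h$-th non-zero entry of row $r_\ell$, or $\bot$ if there is none. Thus
\[
 \pi_j=\frac1{2m}+\frac{c_j}{2ks},
\]
which can be computed from $j$ with $k=\bOt\beta$ queries.

If $|u_j|>1$, then $A_{i_\tau j}\ne0$ for more than $1/\eta$ of the $t$ values of $\tau$, a fraction larger than $1/\beta$. In that case $\Pr[c_j=0]\le\e^{-k/\beta}\le\xi/m$.
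So, except with probability $\xi$, every column with $c_j=0$ has $|u_j|\le1$. Assume this holds.

If $c_j\ge1$, then $G(u)_j\le1\le2ks\,\pi_j$.
At least $m-ks$ columns have $c_j=0$, and each contributes at least $1/\e$ to $Z$, so $m\le ks+\e Z$. For such a column,
\[
 mG(u)_j\le(ks+\e Z)\,G(u)_j\le ks+\e^{1+u_j}\le ks+8,
\]
which says that $G(u)_j\le(2ks+16)\pi_j$.
\end{proof}

\begin{theorem}\label{thm:sparse}
Given a quantum sparse oracle for $A\in[-1,1]^{n\times m}$ with at most $s$ non-zero entries in each row and column, a quantum computer with QCRAM can run the $T$ iterations of Algorithm~\ref{alg:main} so that the output is $\eps$-optimal with probability at least $1-\delta$.
Iteration $t$ takes $\bOt{(1+t\eps)^{3/2}\sqrt s}$ time and queries, and the whole run takes $\bOt{\sqrt s/\eps^{3.5}}$.
\end{theorem}
\begin{proof}
Follow the proof of Theorem~\ref{thm:dense}, with a fresh proposal from Lemma~\ref{lem:sparse} in place of the uniform one in each call.
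Now $K=\bOt{\beta s}$ and $d=s$, so an iteration costs $\bOt{\beta^{3/2}\sqrt s}$, and summing over $t\le T$ gives the total.
We may assume $s\le\max\{n,m\}$, so the errors add up to $\bOt{T^2s\,\xi}\le\delta/2$.
\end{proof}

\end{document}
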